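\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ser}{\mathrm{ser}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Regret and Communication Bounds for Asynchronous Federated Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
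We revisit \texttt{FedLinUCB}, the algorithm of He, Wang, Min and Gu for $d$-dimensional contextual linear bandits played by $M$ asynchronous agents. Their main theorem gives $\tilde O(d\sqrt T)$ regret over $T$ rounds with $\tilde O(dM^2)$ communications. We prove this theorem by summing one determinant inequality twice, once to count the uploads and once to bound the exploration bonuses. No epochs, reordering of rounds or elliptical potential lemma are needed. The proof recovers the explicit bounds for all parameter values, apart from two constants in the printed statement that we show to be wrong and correct. It also shows that, after retuning, $\tilde O(dM+M^2)$ communications suffice for the same order of regret.
\end{abstract}

\section{Introduction}

In a federated linear bandit, several agents face the same unknown linear reward function and pool their observations through a server. The aim is to match the regret of a single learner who sees all the data \citep{abbasi2011}, while sending few messages \citep{wang2020,li2022}. \citet{he2022} achieved this with no coordination among the agents. In their algorithm, \texttt{FedLinUCB}, an agent contacts the server when its unsent data would multiply the determinant of its covariance matrix by more than $1+\alpha$. No other agent takes part in the exchange.

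The analysis is longer than the algorithm suggests. An agent's covariance matrix can lag arbitrarily far behind that of the full data, so the usual potential argument does not apply round by round. \citet{he2022} therefore reorder the rounds so that each agent acts in uninterrupted stretches. They treat the communication rounds separately, using one family of doubling epochs, and they count messages using another.

In this paper we avoid the round-by-round comparison. We group the rounds that an agent uploads together into a \emph{block}, and measure two increases of the server's log-determinant. The \emph{gain} $g$ of a block is the increase caused by its upload. Its \emph{staleness} $s$ is the total increase since the agent's previous download. Both quantities telescope. Moreover, the relative increase of the determinant seen by the agent is at most $e^sg$. The communication bound and the bound on the bonuses each follow from these facts in a few lines.

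\paragraph{Main contributions.}
\begin{itemize}
\item We give a short and complete proof of the main theorem of \citet{he2022}. The only result it quotes is the single-agent self-normalized inequality of \citet{abbasi2011}.
\item We bound the noise in an agent's unsent data with only logarithmic dependence on $d$. This pays for a union bound whose cost is omitted in the original proof. It also lowers the communication needed for $\tilde O(d\sqrt T)$ regret from $\tilde O(dM^2)$ to $\tilde O(dM+M^2)$.
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The symbol $\preceq$ is the positive semi-definite order, and $I$ is the $d\times d$ identity. Logarithms are natural, and $\tilde O$ suppresses logarithmic factors.

\section{Related Work}

\paragraph{Single-agent and synchronous linear bandits.}
\citet{abbasi2011} proved the concentration inequality we use, and showed that it suffices to update the policy when a determinant has grown by a constant factor. \citet{wang2020} used a determinant criterion for synchronous agents. They call an epoch good or bad according to its determinant ratio, and our distinction between fresh and stale blocks adapts that idea.

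\paragraph{Asynchronous linear bandits.}
\citet{li2022} studied an asynchronous protocol in which one agent's upload can cause downloads by the others. The closest work to ours is \citet{he2022}, to whom the algorithm and the theorem are due. We keep three of their ideas: the server's noise is the total noise minus the unsent noise; determinant increments are monotone; and a few rounds can be charged the worst-case regret. Table~\ref{tab:compare} shows what changes.

Their analysis has since been adapted to linear MDPs \citep{min2023}, finite action sets \citep{fan2023} and sketched covariance matrices \citep{yang2026}. All three papers count communications by epochs, and \citet{fan2023} also use the reordering. We know of no earlier proof of the theorem that avoids these devices.

\begin{table}[t]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & \citet{he2022} & This paper\\
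\midrule
Communication & Doubling epochs for the server, a count within each epoch, two quoted determinant inequalities & Inequality \eqref{eq:key}, summed over blocks\\
\addlinespace
Sum of bonuses & Reordering, a second family of epochs, a quoted norm comparison, the elliptical potential lemma & Inequality \eqref{eq:key}, summed again\\
\addlinespace
Confidence bound & Total noise minus unsent noise, one event per agent and time interval & The same decomposition, one event per block\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

\paragraph{Federated contextual linear bandits.}
In round $t\in[T]$, one agent $m_t\in[M]$ is shown a set $D_t\subset\mathbb R^d$. Both $m_t$ and $D_t$ may depend on the past. The agent chooses $x_t\in D_t$ and observes $r_t=\la x_t,\theta^*\ra+\eta_t$. Maxima over $D_t$ are assumed to be attained. We work under the assumption of \citet{he2022}.

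\begin{assumption}\label{ass}
There are $R,S,L>0$ such that $\|\theta^*\|_2\le S$ and, for every $t\in[T]$, all $x\in D_t$ satisfy $\|x\|_2\le L$ and
\[
\mathbb E\big[e^{c\eta_t}\mid x_{1:t},m_{1:t},r_{1:t-1}\big]\le e^{c^2R^2/2}\qquad\text{for all }c\in\mathbb R.
\]
\end{assumption}

\paragraph{Learning objective.}
Let $x_t^*$ maximize $\la x,\theta^*\ra$ over $D_t$. The regret is $\regret(T)=\sum_{t=1}^T\la x_t^*-x_t,\theta^*\ra$. Each term is at most $2SL$.

\paragraph{Communication and switching cost.}
Agents exchange messages only with the server. The communication complexity is the number of uploads plus the number of downloads. The switching cost is the number of changes of decision rule, summed over the agents.

\section{The Algorithm}

Algorithm~\ref{alg} restates \texttt{FedLinUCB}. Agent $m$ acts on a copy $(\Sigma_m,b_m)$ of an earlier state of the server. It keeps its unsent observations in a \emph{buffer} $(\Sigma_m^\loc,b_m^\loc)$. We omit time indices from these variables.

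\begin{algorithm}[ht]
\caption{\texttt{FedLinUCB} \citep{he2022}, with parameters $\alpha,\beta,\lambda>0$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $(\Sigma^\ser,b^\ser)$ and every $(\Sigma_m,b_m)$ to $(\lambda I,0)$, and every $(\Sigma_m^\loc,b_m^\loc)$ to $(0,0)$
\FOR{$t=1,\dots,T$}
\STATE Let $m=m_t$ and $\hat\theta_m=\Sigma_m^{-1}b_m$
\STATE Play $x_t\in\argmax_{x\in D_t}\big\{\la x,\hat\theta_m\ra+\beta\|x\|_{\Sigma_m^{-1}}\big\}$ and observe $r_t$
\STATE Add $(x_tx_t^\top,r_tx_t)$ to $(\Sigma_m^\loc,b_m^\loc)$
\IF{$\det(\Sigma_m+\Sigma_m^\loc)>(1+\alpha)\det\Sigma_m$}
\STATE Upload: add $(\Sigma_m^\loc,b_m^\loc)$ to $(\Sigma^\ser,b^\ser)$, then reset the buffer to $(0,0)$
\STATE Download: $(\Sigma_m,b_m)\leftarrow(\Sigma^\ser,b^\ser)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

Throughout, we write
\[
\Gamma=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad N=(M+1/\alpha)\,\Gamma,\qquad \bar d=\max\{d,2\}.
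\]

\begin{theorem}[cf.\ {\citealp[Theorem 5.1]{he2022}}]\label{thm}
Let Assumption~\ref{ass} hold, and let $\alpha,\lambda>0$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:beta}
\beta\ge\sqrt\lambda S+\big(\sqrt{1+M\alpha}+M\sqrt{2\alpha}\big)\big(R\sqrt{\bar d\,\ell}+\sqrt\lambda S\big),
\qquad
\ell=\log\frac{1+TL^2/(\min\{\alpha,1\}\lambda)}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\regret(T)\le 2dSLM\log(1+TL^2/\lambda)+2\sqrt{2(1+M\alpha)}\,\beta\sqrt{2dT\log(1+TL^2/\lambda)}.
\end{equation}
On every run, and for any $\beta$, the switching cost is at most $N$ and the communication complexity is at most $2N=2d(M+1/\alpha)\log(1+TL^2/(\lambda d))$.
\end{theorem}

\begin{remark}\label{rem:printed}
The statement printed by \citet{he2022} differs in two constants. Appendix~\ref{app:examples} shows that both changes are necessary.
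\begin{enumerate}
\item[(i)] Their bound on communication and switching has the prefactor $2\log 2$. If their logarithms are read in base 2, then for $d\ge2$ their whole statement follows from Theorem~\ref{thm}, since the change of base only enlarges the radius and the bounds. If they are natural, the regret and switching claims still follow. The communication claim is then false, because the prefactor $2$ is optimal.
\item[(ii)] Their radius has $d$ in place of $\bar d$. This matters only when $d=1$, and there their regret claim is false in either base.
\end{enumerate}
\end{remark}

The proof works with a radius $\beta_0$, defined in \eqref{eq:beta0}, that tolerates a larger threshold than the choice $\alpha=1/M^2$ of \citet{he2022}.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, take $\lambda=1/S^2$, $\alpha=\min\{1/M,\,d/M^2\}$ and $\beta=\beta_0$. Then Algorithm~\ref{alg} has communication complexity $\tilde O(dM+M^2)$ and, with probability at least $1-\delta$, regret $\tilde O\big((R+1)d\sqrt T+dSLM\big)$.
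\end{corollary}

\section{Proof of the Main Theorem}\label{sec:proof}

We use two lemmas, both proved in Appendix~\ref{app:proofs}. The first is elementary linear algebra. Its second inequality is known, and \citet{he2022} quote it from \citet{tie2011}.

\begin{lemma}[Determinant increments]\label{lem:det}
If $0\prec A\preceq A'$ and $H\succeq0$, then
\[
\det(A)\tr(A^{-1}H)\le\det(A+H)-\det A\le\det(A'+H)-\det A'.
\]
\end{lemma}

At the end of any round, every agent has $\det(\Sigma_m+\Sigma_m^\loc)\le(1+\alpha)\det\Sigma_m$, because a buffer that violates this is emptied at once. By Lemma~\ref{lem:det},
\begin{equation}\label{eq:buffer}
\tr\big(\Sigma_m^{-1}\Sigma_m^\loc\big)\le\alpha\qquad\text{for all $m$, at the end of every round.}
\end{equation}
Let $\Sigma_t^\all=\lambda I+\sum_{i\le t}x_ix_i^\top$. Its trace is at most $\lambda d+TL^2$, so the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
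\log\det(\Sigma_t^\all/\lambda)\le\Gamma\qquad\text{for all }t\le T.
\end{equation}

\paragraph{Blocks.}
List the rounds in which a given agent is active, and cut the list after each of its uploads. The nonempty pieces, over all agents, are the \emph{blocks}. They partition $[T]$. Each agent has at most one block that is still unsent after round $T$. For the analysis only, we add these blocks to the server one at a time after round $T$.

For a block $B$, let $H_B=\sum_{t\in B}x_tx_t^\top$. Let $A_B$ be the matrix $\Sigma_m$ with which its agent chooses actions throughout $B$, and let $V_B$ be the server's matrix just after $H_B$ is added. Since $A_B$ is an earlier value of the server's matrix, $A_B\preceq V_B-H_B$. Define the \emph{gain} and the \emph{staleness} of $B$ by
\[
g_B=\log\frac{\det V_B}{\det(V_B-H_B)}\ge0,\qquad s_B=\log\frac{\det V_B}{\det A_B}\ge0.
\]
In the order of upload, the gains telescope to $\log\det(\Sigma_T^\all/\lambda)$. The staleness telescopes along the blocks of any one agent, because $A_B=\lambda I$ for its first block and $A_B=V_{B'}$ when $B$ follows $B'$. As every $V_B\preceq\Sigma_T^\all$, \eqref{eq:amgm} yields
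\begin{equation}\label{eq:sums}
\sum_Bg_B\le\Gamma,\qquad\sum_Bs_B\le M\Gamma.
\end{equation}
Finally, Lemma~\ref{lem:det} with $A=A_B$, $A'=V_B-H_B$ and $H=H_B$ gives the key inequality
\begin{equation}\label{eq:key}
\sum_{t\in B}\|x_t\|_{A_B^{-1}}^2=\tr(A_B^{-1}H_B)
\le\frac{\det(A_B+H_B)}{\det A_B}-1
\le e^{s_B}\big(1-e^{-g_B}\big)\le e^{s_B}g_B.
\end{equation}

\subsection{Communication complexity and switching cost}\label{sec:comm}

\begin{proof}[Proof of Theorem~\ref{thm}: communication and switching]
If the algorithm uploads $B$, then the upload criterion and \eqref{eq:key} give $\alpha<e^{s_B}g_B$. Hence
\[
1\le s_B+e^{-s_B}\le s_B+g_B/\alpha.
\]
Summing over these blocks and using \eqref{eq:sums}, we find that there are at most $M\Gamma+\Gamma/\alpha=N$ uploads. Each comes with one download, and a decision rule changes only at a download.
\end{proof}

\subsection{Regret upper bound}

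The second lemma says that the agents' confidence ellipsoids contain $\theta^*$.

\begin{lemma}[Confidence bound]\label{lem:conf}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, every agent at all times satisfies $\|\Sigma_m^{-1}b_m-\theta^*\|_{\Sigma_m}\le\beta_0$, where
\begin{equation}\label{eq:beta0}
\beta_0=\sqrt\lambda S+R\sqrt{1+M\alpha}\,\sqrt{\Gamma+2\log\frac{3}{2\delta}}+RM\sqrt{2\alpha}\,\sqrt{2\log\frac{5(N+M)}{\delta}}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}: regret]
Suppose for now that $\beta\ge\beta_0$, and work on the event of Lemma~\ref{lem:conf}. For $t\in B$, put $w_t=\|x_t\|_{A_B^{-1}}$. By Cauchy--Schwarz and the choice of $x_t$,
\[
\la x_t^*,\theta^*\ra\le\la x_t^*,\hat\theta_{m_t}\ra+\beta\|x_t^*\|_{A_B^{-1}}
\le\la x_t,\hat\theta_{m_t}\ra+\beta w_t\le\la x_t,\theta^*\ra+2\beta w_t.
\]
So round $t$ has regret at most $2\beta w_t$.

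Call a block \emph{stale} if $s_B>1$ and \emph{fresh} otherwise. Let $E$ consist of the last round of each stale block, so that $|E|\le M\Gamma$ by \eqref{eq:sums}. Consider $\sum_{t\notin E}w_t^2$. A fresh block contributes at most $e\,g_B$, by \eqref{eq:key}. A stale block contributes at most $\alpha$, by \eqref{eq:buffer} applied just before its last round. Therefore $\sum_{t\notin E}w_t^2\le(e+M\alpha)\Gamma$. We charge $2SL$ to each round in $E$ and apply Cauchy--Schwarz to the others:
\begin{equation}\label{eq:sharp}
\regret(T)\le2SLM\Gamma+2\beta\sqrt{(e+M\alpha)\,T\,\Gamma}.
\end{equation}
Put $y=TL^2/\lambda$. Since $\Gamma\le d\log(1+y)$ and $e+M\alpha\le4(1+M\alpha)$, this implies \eqref{eq:regret}.

It remains to check that \eqref{eq:beta} gives $\beta\ge\beta_0$ whenever \eqref{eq:regret} is not trivial. As $\beta\ge2\sqrt\lambda S$, the right side of \eqref{eq:regret} is at least $8S\sqrt{\lambda T(1+M\alpha)\Gamma}$. The regret never exceeds $2SLT=2S\sqrt{\lambda Ty}$. We may therefore assume
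\[
y>16(1+M\alpha)\Gamma=16\alpha N.
\]
Since $\Gamma\ge\log(1+y)\ge y/(1+y)$, this forces $y>15$. Hence $\Gamma>1$, so $M\le N$ and $5(N+M)\le y/\alpha$. We also have $\Gamma\le\bar d\log(1+y/2)$ and $\frac32(1+y/2)\le1+y$. As $\bar d\ge2$, it follows that
\[
\Gamma+2\log\frac{3}{2\delta}\le\bar d\,\ell
\qquad\text{and}\qquad
2\log\frac{5(N+M)}{\delta}\le\bar d\,\ell.
\]
Comparing \eqref{eq:beta0} with \eqref{eq:beta} term by term gives $\beta\ge\beta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $M\alpha\le1$ and $M\sqrt\alpha\le\sqrt d$, so $\beta_0=\tilde O(1+R\sqrt d)$ and \eqref{eq:sharp} gives the regret. Also $1/\alpha\le M+M^2/d$, so $N\le(2dM+M^2)\log(1+TL^2S^2/d)$.
\end{proof}

\section{Conclusion and Future Work}

We have derived the regret and communication guarantees of \texttt{FedLinUCB} from two telescoping sums, one determinant inequality and a confidence bound. The argument also reduces the communication to $\tilde O(dM+M^2)$. The term $M^2$ arises because the noise vectors of the $M$ buffers are added by the triangle inequality. We do not know whether a fully asynchronous algorithm can avoid this term while keeping $\tilde O(d\sqrt T)$ regret. It would also be useful to carry the block argument over to linear MDPs.

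\appendix

\section{Further Discussions}

Nothing in this section is used in the proof of Theorem~\ref{thm}.

\subsection{Comparison with the original confidence bound}

\citet[Appendix B.3]{he2022} control a buffer by applying the self-normalized inequality to the raw actions, with regularizer $\alpha\lambda I$. This costs a log-determinant term of order $d\log T$. They use failure probability $\delta/(MT^2)$ for each agent and interval, but the resulting $\log(MT^2)$ does not appear in their radius. We first multiply the actions by $A_B^{-1/2}$, after which \eqref{eq:buffer} bounds the log-determinant by $1$. The saving covers the union bound within the printed radius, and it is also the source of Corollary~\ref{cor}.

\subsection{The two constants in Remark~\ref{rem:printed}}\label{app:examples}

\paragraph{The prefactor 2 is optimal.}
Fix $d$ and $\alpha$, and take $M=\lambda=L=1$. Let the sets $D_t$ be singletons that cycle through the standard basis, and let $T\to\infty$ through multiples of $d$. Then $\sum_Bg_B=\log\det\Sigma_T^\all=\Gamma$. Round $t$ raises $\log\det\Sigma_t^\all$ by $\log(1+1/\lceil t/d\rceil)\le d/t$. With a single agent, $\Sigma_m+\Sigma_m^\loc=\Sigma_t^\all$ and $A_B=V_B-H_B$. The $k$-th block ends in a round $t\ge k$, so its gain is at most $\log(1+\alpha)+d/k$.

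If there are $n$ blocks, we get $\Gamma\le n\alpha+d(1+\log n)$, and so $n\ge(1-o(1))\Gamma/\alpha$. At least $n-1$ blocks are uploaded. The communication complexity is thus at least $(2-o(1))N/(1+\alpha)$. Since $\alpha$ can be small, no prefactor below $2$ is valid.

\paragraph{The printed radius fails for $d=1$.}
Take $d=M=R=S=L=1$, $\theta^*=1$ and $D_t=\{0,1\}$, with standard Gaussian noise. Let $\alpha=\lambda=10^{-4}$ and $\delta=T^{-10}$. Let $\beta$ equal the lower bound in \eqref{eq:beta} with $1$ in place of $\bar d$, and with $\ell$ computed in base $e$ or base $2$. We have $(\sqrt{1+\alpha}+\sqrt{2\alpha})^2<1.03$ and $1.03\cdot11/\log2<16.4$. Hence $(1+\lambda)\beta^2\le17\log T$ for large $T$.

The agent plays $1$ in the first round and uploads. Action $0$ then has optimistic value $0$, and action $1$ has optimistic value
\[
\frac{1+\eta_1+\beta\sqrt{1+\lambda}}{1+\lambda}.
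\]
This is negative when $\eta_1<-1-\sqrt{17\log T}$, an event of probability $T^{-8.5+o(1)}>\delta$. On this event the agent plays $0$ in all later rounds, because doing so never changes its state. Its regret is $T-1$, whereas the right side of \eqref{eq:regret} is $O(\sqrt T\log T)$.

\section{Proofs of the Lemmas in Section~\ref{sec:proof}}\label{app:proofs}

\subsection{Determinant increments}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
After an orthogonal change of basis, $H=\mathrm{diag}(h_1,\dots,h_d)$ with all $h_j\ge0$. Let $A_{-J}$ be $A$ with the rows and columns in $J$ deleted, and give the empty matrix determinant $1$. By multilinearity,
\[
\det(A+H)-\det A=\sum_{\emptyset\ne J\subseteq[d]}\det(A_{-J})\prod_{j\in J}h_j.
\]
Since $0\prec A_{-J}\preceq A'_{-J}$, each term is nonnegative and does not decrease when $A$ is replaced by $A'$. By Cramer's rule, the terms with $|J|=1$ sum to $\det(A)\tr(A^{-1}H)$.
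\end{proof}

\subsection{Confidence bound}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Each $(\Sigma_m,b_m)$ is a past state of the server. So it suffices to prove the bound for the server's state $(V,b)$ after each round $t\in\{0,\dots,T\}$. Let $u=\sum_{i\le t}\eta_ix_i$, and let $u_m$ be the part of this sum that comes from the rounds in agent $m$'s buffer. Then $b-V\theta^*=-\lambda\theta^*+u-\sum_mu_m$.

By \eqref{eq:buffer}, $\Sigma_m^\loc\preceq\alpha\Sigma_m\preceq\alpha V$. Hence $\Sigma_t^\all=V+\sum_m\Sigma_m^\loc\preceq(1+M\alpha)V$. Using also $V\succeq\Sigma_m\succeq\lambda I$, we obtain
\begin{equation}\label{eq:split}
\|V^{-1}b-\theta^*\|_V=\|b-V\theta^*\|_{V^{-1}}
\le\sqrt\lambda S+\sqrt{1+M\alpha}\,\|u\|_{(\Sigma_t^\all)^{-1}}+\sum_{m=1}^M\|u_m\|_{\Sigma_m^{-1}}.
\end{equation}
We bound the noise terms by Lemma~\ref{lem:sn}, with $\mathcal F_{i-1}=\sigma(x_{1:i},m_{1:i},r_{1:i-1})$.

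\emph{Total noise.} Take $z_i=x_i$, $\rho=\lambda$ and $\delta'=2\delta/3$. By \eqref{eq:amgm}, outside the failure event we have, for all $t$,
\[
\|u\|^2_{(\Sigma_t^\all)^{-1}}\le R^2\Big(\Gamma+2\log\frac{3}{2\delta}\Big).
\]

\emph{Unsent noise.} Number the blocks $B_1,B_2,\dots$ in the order of their first rounds. By Section~\ref{sec:comm}, there are at most $N+M$ of them. For each positive integer $k\le N+M$, take $\rho=\alpha$ and $\delta'=\delta/(3(N+M))$. Let $z_i=A_{B_k}^{-1/2}x_i$ if round $i$ belongs to the $k$-th block, and $z_i=0$ otherwise. The number of the block containing round $i$ and the matrix used in that round are functions of $x_{1:i-1}$ and $m_{1:i}$. Thus $z_i$ is $\mathcal F_{i-1}$-measurable.

If agent $m$'s buffer is empty after round $t$, then $u_m=0$. Otherwise it consists of the rounds $B_k\cap[t]$ for some $k$, and $\Sigma_m=A_{B_k}$. For this $k$,
\[
\sum_{i\le t}\eta_iz_i=\Sigma_m^{-1/2}u_m,\qquad G_t=\sum_{i\le t}z_iz_i^\top=\Sigma_m^{-1/2}\Sigma_m^\loc\Sigma_m^{-1/2}.
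\]
By \eqref{eq:buffer}, $\tr G_t\le\alpha$. So $\alpha I+G_t\preceq2\alpha I$ and $\log\det(I+G_t/\alpha)\le1$. Outside the failure events, and since $3\sqrt e<5$, we therefore have for all $t$ and $m$
\[
\|u_m\|_{\Sigma_m^{-1}}^2\le2\alpha R^2\Big(1+2\log\frac{3(N+M)}{\delta}\Big)\le2\alpha R^2\cdot2\log\frac{5(N+M)}{\delta}.
\]

The failure probabilities sum to at most $\delta$. Substituting the two bounds into \eqref{eq:split} gives \eqref{eq:beta0}.
\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}[{\citealp[Theorem 1]{abbasi2011}}]\label{lem:sn}
Let $(\mathcal F_i)_{i\ge0}$ be a filtration. For $i\ge1$, let $z_i\in\mathbb R^d$ be $\mathcal F_{i-1}$-measurable, and let $\eta_i$ be $\mathcal F_i$-measurable with $\mathbb E[e^{c\eta_i}\mid\mathcal F_{i-1}]\le e^{c^2R^2/2}$ for all $c\in\mathbb R$. Put $G_t=\sum_{i\le t}z_iz_i^\top$, and fix $\rho>0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, simultaneously for all $t\ge0$,
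\[
\Big\|\sum_{i\le t}\eta_iz_i\Big\|^2_{(\rho I+G_t)^{-1}}\le R^2\Big(\log\det(I+G_t/\rho)+2\log\frac1{\delta'}\Big).
\]
\end{lemma}

\end{document}
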